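# A Sharp Threshold for Minimal Spanning Tree Registration of Images with Shared Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The α-Jensen difference of Hero, Ma and Michel registers two images by minimizing the length of the minimal spanning tree (MST) through their merged features. The tree can shorten because the feature densities overlap, or because individual features coincide. We determine which effect decides the location of the minimum.

The setting is translation of Poisson features on a flat torus of dimension $d=2$ or $3$, with a positive, aperiodic $C^2$ density and edge exponent $1\le\gamma<d$. About $n$ features belong to one image only, and $k=o(n)$ are shared, exactly or with small displacements. There is a sharp threshold at $k=\kappa_c\sqrt{n\log n}$, and we identify $\kappa_c$. Below it the shared features have no asymptotic effect, and the error is asymptotically Gaussian at scale $(n\log n)^{-1/4}$. Above it the error is at most of the order of the feature spacing $n^{-1/d}$.

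For exactly shared features above the threshold, the ordinary MST ($\gamma=1$) returns the exact translation with probability tending to one. Every $\gamma>1$ misses it by a distance of order $n^{-1/d}$.

## 1 Registration by Minimal Spanning Trees

Feature sets $\mathcal Z_0$ and $\mathcal Z_1$ are extracted from two images, and the second set is moved until the MST of the union is as short as possible. This method was introduced in [1, 2]. It minimizes a graph estimate of the α-Jensen difference, since the two marginal entropy terms do not change under translation.

Two explanations of its success are given in [1]:

1. The theory treats the feature sets as independent samples. Concavity of the α-entropy makes the tree shortest when the *densities* agree.
2. The geo-registration example shows *individual features* lying close to their counterparts at alignment, so that they are cheap to connect.

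In a multisensor problem only some features are seen in both images. How many must be shared before the second mechanism takes over, and what does the method return on either side of that point?

The first mechanism gives the mean tree length a broad parabolic valley. The second adds a narrow well, about one feature spacing wide. The well has to compete with the many accidental dips caused by chance encounters between unrelated features. We compute the depth of the best accidental dip to leading order, together with the law of its position. This gives the threshold and the behavior on both sides of it.

Earlier analysis mostly concerns the value of the criterion. Its bias is studied in [1]. Kesten and Lee [3] proved a central limit theorem for the MST length, with rates obtained in [4, 5]. For $d=3$ the rate in [4] is a small power of $1/\log n$, which is too weak for our purpose. Sabuncu and Ramadge [6] derived descent directions for MST registration. Bhattacharya [7] found an $n^{-1/4}$ detection threshold for nearest neighbor two-sample tests. We know of no published limit theorem for the location of the MST minimum, with or without shared features.

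The proofs adapt several existing ideas. Balancing noise against a parabola is familiar from Kim and Pollard [8]. We control long-range dependence by differentiating a cluster count, an idea of Aizenman, Kesten and Newman [9]. The Gaussian comparison combines interpolation on Poisson space [10] with smoothed maxima [11]. The estimate of the tail of a Gaussian maximum is in the spirit of Tsirelson [12].

## 2 Statistical Framework

Fix $d\in\{2,3\}$, $1\le\gamma<d$ and $\beta\in(0,1)$. Put $\alpha=(d-\gamma)/d$ and $\bar\beta=1-\beta$. Let $f$ be a positive $C^2$ probability density on $\mathbb T=\mathbb R^d/\mathbb Z^d$. We assume that $f$ is aperiodic: $f(\cdot-\theta)\ne f$ for $\theta\ne0$. For a finite set $Z$, let $L(Z)$ be the minimum of $\sum_e|e|^\gamma$ over its spanning trees.

Let $X,Y,S$ be independent Poisson processes with intensities $\beta nf$, $\bar\beta nf$ and $kf$, where $k=k(n)=o(n)$. The points of $S$ are the shared features. In the second image they appear as
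$$S'=\{s+n^{-1/d}\xi_s:s\in S\},$$
where the $\xi_s$ are independent copies of a fixed bounded random vector $\xi$. Exact sharing is the case $\xi=0$. We observe $\mathcal Z_0=X\cup S$ and $\mathcal Z_1=(Y\cup S')-\theta_0$. The estimator is any measurable minimizer
$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb T}L\big(\mathcal Z_0\cup(\mathcal Z_1+\theta)\big).\tag{1}$$

### 2.1 Insertion Costs

For a locally finite set $Z$, let $G_r(Z)$ join all pairs at distance at most $r$. Let $N_r(x,Z)$ count the components of $G_r(Z)$ that have a point within distance $r$ of $x$. The insertion cost of $x$ is
$$\Delta(x,Z)=\int_0^\infty\big(1-N_r(x,Z)\big)\,d(r^\gamma).\tag{2}$$
For finite nonempty $Z$, Kruskal's algorithm shows that this equals $L(Z\cup\{x\})-L(Z)$. Note that $\Delta(x,Z)\le\operatorname{dist}(x,Z)^\gamma$.

Let $\mathcal P_\lambda$ be a Poisson process of intensity $\lambda$ on $\mathbb R^d$. Let $\nu(r)$ be the expected reciprocal size of the component of $0$ in $G_r(\mathcal P_1\cup\{0\})$. Then $\beta_1=\int_0^\infty\nu(r)\,d(r^\gamma)$ is the usual MST constant [13].

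The *$t$-resampling* $\eta^t$ of a Poisson process $\eta$ keeps each point with probability $t$ and adds an independent Poisson process with $1-t$ times the intensity. Put $\varphi(t)=E[\Delta(0,\mathcal P_1)\Delta(0,\mathcal P_1^t)]$.

### 2.2 The Valley, the Noise and the Well

The curvature of the valley and the variance of the accidental dips are
$$H=\beta_1\alpha(1-\alpha)\beta\bar\beta\int f^{\alpha-2}\nabla f\,\nabla f^T,\qquad
\sigma^2=\int f^{2\alpha-1}\cdot\int_0^1\big[\varphi(t)-\beta\varphi(\beta t)-\bar\beta\varphi(\bar\beta t)\big]dt.\tag{3}$$
Aperiodicity makes $H$ positive definite. We show in Appendix C that $\sigma>0$.

The profile of the well is
$$w(u)=\int f(x)\,E\Delta\big(u+\xi,\mathcal P_{f(x)}\cup\{0\}\big)\,dx,\qquad u\in\mathbb R^d.$$
It is continuous and tends to $w_\infty=\alpha\beta_1\int f^\alpha$ at infinity (Appendix B). Define
$$\delta=w_\infty-\inf w,\qquad \kappa_c=\frac{\sigma}{\delta}\sqrt{\frac{4-d}{2}},\tag{4}$$
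with $\kappa_c=\infty$ if $\delta=0$. Since $w(0)\le E|\xi|^\gamma$, the constant $\kappa_c$ is finite whenever $E|\xi|^\gamma<w_\infty$. In particular it is finite for exact sharing.

## 3 Location of the Minimum

All propositions assume the framework of Section 2. The first is proved in Appendix D and the other two in Appendix E.

**Proposition 1**

*(a) If $\limsup k/\sqrt{n\log n}<\kappa_c$, then*
$$(n\log n)^{1/4}(\hat\theta-\theta_0)\ \Rightarrow\ \mathcal N\Big(0,\ \sigma\sqrt{\tfrac{2}{4-d}}\,H^{-1}\Big).$$

*(b) If $\liminf k/\sqrt{n\log n}>\kappa_c$, then the distance from $n^{1/d}(\hat\theta-\theta_0)$ to the nonempty compact set $\operatorname{argmin}w$ tends to zero in probability.*

The error therefore drops by a power of $n$ at the threshold. Below it, neither $k$ nor $\xi$ appears in the limit. The factor $4-d$ arises because the bottom of the valley has width about $n^{-1/4}$, and so holds about $n^{1-d/4}$ nearly independent trial alignments.

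### 3.1 Selection of α

Above the threshold the estimate falls into the well. Whether the bottom of the well is the correct alignment depends on $\alpha$.

**Proposition 2** *Let $\xi=0$ and $\liminf k/\sqrt{n\log n}>\kappa_c$.*

*(a) If $\gamma=1$, then $\delta=\alpha\beta_1\int f^\alpha$ and $P(\hat\theta=\theta_0)\to1$.*

*(b) If $\gamma>1$, there are constants $0<c<C$ such that $P\big(c\le n^{1/d}|\hat\theta-\theta_0|\le C\big)\to1$.*

The cause of (b) is visible when a set $Z$ with at least two points is registered to itself. Join each point to its copy in $Z+u$, at total cost $|Z||u|^\gamma$. Replace each edge $e$ of the MST of $Z$ by the shorter of the two corresponding edges between the copies. This saves $\gamma|e|^{\gamma-2}|e\cdot u|+O(|u|^2)$. For $\gamma>1$ the saving wins for suitable small $u$, so perfect alignment is not even a local minimum. The choice $d=3$, $\alpha=1/2$ in the example of [1] corresponds to $\gamma=3/2$.

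Part (a) is more delicate, because a displaced copy can also shorten the tree by acting as a Steiner point. We show that this saving is smaller in expectation than the cost of the copy, at every displacement.

### 3.2 Averaging the Criterion

The accidental dips can be removed by smoothing the criterion in the parameter. For smoothing of the images themselves, see [14].

**Proposition 3** *Let $\beta=1/2$ and $\xi=0$. Let $\chi$ be a fixed smooth even probability density supported in a sufficiently small ball, whose radius depends on $f$ and $\gamma$. If $\tilde\theta$ minimizes*
$$\int\chi(s)\,L\big(\mathcal Z_0\cup(\mathcal Z_1+\theta+s)\big)\,ds,$$
*then $\tilde\theta-\theta_0=O_P(n^{-1/2})$, for every sequence $k=o(n)$.*

## 4 Conclusion

In this model the two explanations of MST registration describe two phases, separated by a sharp threshold in the number of shared features. With exact sharing above the threshold, the only exponent in $[1,d)$ that gives exact registration is $\gamma=1$.

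The threshold is a property of the criterion (1), and not an information bound. We have not treated the critical window, rotations, boundaries, fixed sample sizes or $d\ge4$.

## Appendix A

This appendix fixes notation and collects estimates for insertion costs.

By equivariance we take $\theta_0=0$. Rescale space by $\ell=n^{1/d}$, so that the torus has volume $n$, and keep the names of the point processes. Write $u=\ell\theta$, $\hat u=\ell\hat\theta$ and
$$Z(u)=X\cup S\cup\big((Y\cup S')+u\big).$$
Points are allowed to coincide. Put $\rho=\log n$ and $R=\lceil\exp\sqrt{\log n}\rceil$. A quantity is *negligible* if it is $O((\log n)^{-A})$ for every $A$. Constants $c,C$ depend only on the model, and "whp" means with probability tending to one.

Let $K_r(Z)$ be the number of components of $G_r(Z)$. For nonempty $Z$,
$$L_\rho(Z):=\int_0^\rho K_r(Z)\,d(r^\gamma)=\rho^\gamma+\min_{\text{trees}}\sum_e\min(|e|,\rho)^\gamma .$$
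The insertion cost $\Delta_\rho$ for $L_\rho$ is the integral (2) restricted to $r\le\rho$. Put
$$\Lambda(u)=L_\rho(Z(u)),\qquad m(u)=E\Lambda(u),\qquad\bar\Lambda=\Lambda-m .$$
Whp $X$ meets every ball of radius $\rho/4$. In that case $\Lambda(u)=\rho^\gamma+L(Z(u))$ for all $u$, so $\hat u$ minimizes $\Lambda$.

We use the Mecke and perturbation formulas [15]. The latter says that along an affine family of finite intensity measures $\mu_s$,
$$\frac{d}{ds}EF=\int E[D_zF]\,\dot\mu_s(dz),$$
where $D_zF$ is the change in $F$ on adding the point $z$.

### A.1 Local Bounds

Cover $\mathbb R^d$ by $J$ cones with nonempty interior and angular diameter at most $\pi/3$. Let $\tau(x,Z)$ be twice the largest, over the cones at $x$, of the distance to the nearest point of $Z$ in the cone. Then $P(\tau>r)\le Ce^{-cr^d}$ if $Z\supset X$ and $r\le\rho$. The same holds for all $r$ if $Z\supset\mathcal P_\lambda$ with $\lambda\ge c$.

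**Lemma 1** *(i) We have $N_r\le J$, and $N_r=1$ for $r\ge\tau$. Hence $|\Delta|\le J\tau^\gamma$ and $|\Delta_\rho|\le J\min(\tau,\rho)^\gamma$.*

*(ii) Move $x$ and each point of $Z$ by at most $\epsilon\le1$, obtaining $x'$ and $Z'$. Then*
$$|\Delta(x,Z)-\Delta(x',Z')|\le C\big(1+\tau(x,Z)+\tau(x',Z')\big)^{\gamma-1}\epsilon.$$
*If $\gamma=1$, then also $|\Delta_\rho(x,Z)-\Delta_\rho(x',Z')|\le C\epsilon$.*

*Proof.* A point within distance $r$ of $x$ is within distance $r$ of the nearest point in its cone. So every component counted by $N_r$ contains one of these nearest points. This gives (i).

For (ii), let $F$ consist of the at most $2J$ points that are nearest in a cone before or after the move. Give a pair $y,y'\in F$ the weight
$$\inf\{r:y,y'\text{ are connected in }G_r(Z)\}\le|y-y'|,$$
and give the pair $x,y$ the weight $|x-y|$. By (2), $\Delta(x,Z)$ is the power-weighted MST length of the weighted graph $F\cup\{x\}$ minus that of $F$. The move changes each weight by at most $2\epsilon$. For $\Delta_\rho$, use only nearest points within distance $\rho$ and truncate the weights at $\rho$. □

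### A.2 Long-Range Dependence

For $b\ge2r$, let $A_r(x,Z;b)$ be the following event: $G_r(Z\cap B(x,b))$ has two distinct components, each with a point within distance $r$ of $x$ and a point farther than $b-r$ from $x$. This event decreases in $b$. Outside it, $N_r(x,Z)=N_r(x,Z\cap B(x,b))$. Put
$$\Delta^{\rm loc}(x,Z)=\Delta_\rho(x,Z\cap B(x,R)),\qquad\Gamma(x,Z)=J\int_0^\rho1_{A_r(x,Z;R)}\,d(r^\gamma).$$
Both depend only on $Z\cap B(x,R)$ and are bounded by $J\rho^\gamma$. Moreover $|\Delta_\rho-\Delta^{\rm loc}|\le\Gamma$.

**Lemma 2** *(i) Uniformly for $\lambda$ in compact subsets of $(0,\infty)$, both $E\Gamma(0,\mathcal P_\lambda)$ and $\|\Delta(0,\mathcal P_\lambda)-\Delta^{\rm loc}(0,\mathcal P_\lambda)\|_2$ are negligible.*

*(ii) For fixed $r$ and $\lambda$, $\ \sup_yP\big(A_r(0,\mathcal P_\lambda\cup\{y\};b)\big)\to0$ as $b\to\infty$. The same holds without the point $y$.*

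*Proof.* (i) Let $p(s,b)=P(A_1(0,\mathcal P_s;b))$ with $b\ge8$. Let $M$ count the components of $G_1(\mathcal P_s\cap B(0,b/2))$ that meet the shell $b/2-1<|z|\le b/2$.

Inserting a point in the shell increases $M$ by at most one. Inserting it elsewhere cannot increase $M$. If $|x|\le b/4$ and $A_1(x,\mathcal P_s;b)$ occurs, inserting $x$ decreases $M$. The perturbation formula gives
$$0\le E_{s_0}M\le Cs_0b^{d-1}-cb^d\int_0^{s_0}p(s,b)\,ds,
\qquad\text{so}\qquad\int_0^{s_0}p(s,b)\,ds\le Cs_0/b .$$

By scaling and monotonicity, $P(A_r(0,\mathcal P_\lambda;R))\le p(\lambda r^d,R/\rho)$ for $r\le\rho$. Split the integral defining $\Gamma$ at $r=R^{-1/d}$, and substitute $s=\lambda r^d$ in the upper part. This gives $E\Gamma\le C\rho^{d+1}R^{-\gamma/d}$. The second claim follows from this bound, the inequality $\Gamma\le J\rho^\gamma$ and the tail of $\tau$.

(ii) Almost surely $G_r(\mathcal P_\lambda)$ has at most one infinite component [16]. So for fixed $a$, the probability that two distinct components of $G_r(\mathcal P_\lambda\cap B(0,b))$ cross from $B(0,a+r)$ to distance $b-r$ tends to zero. This covers the case without $y$. It also covers $|y|\le a$, after deleting $y$. For $|y|>a$ the event implies $A_r(0,\mathcal P_\lambda;a)$. Let $b\to\infty$ and then $a\to\infty$. □

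Let $\mathcal E(y,Z)$ be the set of $z\in Z$ that are nearest to $y$ within their own component of $G_{|z-y|}(Z)$. For a finite set without ties, these are the MST neighbors of $y$. In the absence of ties there is at most one in each cone, namely the nearest point.

**Lemma 3** *For $a>0$,*
$$E\int_0^a\big(1-N_r(0,\mathcal P_1)\big)\,d(r^\gamma)=\alpha\int_0^a\nu(r)\,d(r^\gamma)+(1-\alpha)a^\gamma\nu(a),\tag{5}$$
$$E\,\#\{z\in\mathcal E(0,\mathcal P_1):|z|>a\}=2\nu(a).\tag{6}$$
*Moreover $E\Delta(0,\mathcal P_\lambda)=\alpha\beta_1\lambda^{\alpha-1}$.*

*Proof.* The function $\nu$ is positive, continuous and nonincreasing, with $\nu(0)=1$ and $\nu(r)=O(r^{-d})$. Consider constant intensity $\lambda$ on the torus of volume $n$. The Mecke formula gives $EK_r/n\to\lambda\nu(\lambda^{1/d}r)$, and hence
$$\frac1nE\int_0^aK_r\,d(r^\gamma)\to\lambda^\alpha\int_0^{a\lambda^{1/d}}\nu(r)\,d(r^\gamma).$$
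The $\lambda$-derivative of the left side is $E\int_0^a(1-N_r)\,d(r^\gamma)$. By Lemma 2(ii) it converges boundedly to its value in $\mathbb R^d$, which is continuous in $\lambda$ by scaling. We may therefore differentiate the limit, and this gives (5). Letting $a\to\infty$ and scaling gives the last claim.

The MST on the torus has $K_a-K_{a'}$ edges with lengths in $(a,a']$. At unit intensity, the mean number of such edges at an inserted point therefore tends to $2(\nu(a)-\nu(a'))$. Apply the Mecke formula to the other endpoint and use Lemma 2(ii). This shows that the edges are determined in a large fixed ball, up to an arbitrarily small expected error. Letting $a'\to\infty$ gives (6). □

### A.3 Concentration

Regard $X$, $Y$ and the marked process $S$ as one Poisson process $\eta$. Its intensity $\mu$ has mass $n+k\le2n$. Write $E^tF=E[F(\eta^t)\mid\eta]$. For square-integrable $F,F'$ with square-integrable differences, the covariance identity [15, Theorem 20.2] states that
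$$\operatorname{Cov}(F,F')=E\int D_zF'\int_0^1E^tD_zF\,dt\,\mu(dz).\tag{7}$$

**Lemma 4** *If $|D_zF|\le b$ always, then $\|F-EF\|_p\le C_pb\sqrt n$ for every finite $p$.*

*Proof.* Center $F$, take $p$ even, and apply (7) with $F'=F^{p-1}$. This gives $EF^p\le C_pnb^2E(|F|+b)^{p-2}$, which implies the claim. □

## Appendix B

We next compute the mean criterion. Write $m(u)=m^\circ(u)+e(u)$, where
$$m^\circ(u)=EL_\rho\big(X\cup S\cup(Y+u)\big)$$
and $e(u)$ is the mean cost of inserting $S'+u$. Put
$$Q(\theta)=\beta_1\int\big[(\beta f+\bar\beta f(\cdot-\theta))^\alpha-f^\alpha\big].$$

**Lemma 5**

*(i) We have $Q(\theta)\ge c|\theta|^2$ on $\mathbb T$, and $Q(\theta)=\frac12\theta^TH\theta+o(|\theta|^2)$ as $\theta\to0$. Uniformly on $\mathbb T$, as $n\to\infty$,*
$$m^\circ(u)-m^\circ(0)=n\big[Q(\theta)+o(1)|\theta|^2\big].$$

*(ii) We have $|e(u)|\le Ck$. For any $\theta_n\to0$, $\ e(u)=k(w(u)+o(1))$ uniformly for $|\theta|\le\theta_n$. The function $w$ is continuous and tends to $w_\infty$ at infinity.*

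*(iii) If $k\le n^{0.55}$, then $e(u)=k(w_\infty+\text{negligible})$ uniformly for $|u|>2R$ and $|\theta|\le2n^{-1/5}$.*

*Proof.* (i) Consider a Poisson intensity $h(\cdot/\ell)$, where $h$ is Lipschitz and bounded above and below. On $B(x,R)$ the process is within total variation distance $O(R^{d+1}/\ell)$ of a homogeneous one. By Lemmas 2 and 3, the mean insertion cost at $x$ is $\alpha\beta_1h(x/\ell)^{\alpha-1}+o(1)$, uniformly. By the perturbation formula, changing $h_0$ to $h_1$ changes the mean of $L_\rho$ by
$$n\beta_1\int(h_1^\alpha-h_0^\alpha)+o(n)\|h_1-h_0\|_\infty .$$

Let $a=\beta+k/n$. After a translation of the whole torus, we may take
$$h_0=(a+\bar\beta)f,\qquad h_1=af\Big(\cdot+\frac{\bar\beta\theta}{a+\bar\beta}\Big)+\bar\beta f\Big(\cdot-\frac{a\theta}{a+\bar\beta}\Big).$$
The linear terms in $\theta$ cancel, so $\|h_1-h_0\|_\infty\le C|\theta|^2$. Replacing $a$ by $\beta$ changes $h_1-h_0$ by $o(1)|\theta|^2$ and $h_0$ by $o(1)$. This proves the formula for $m^\circ$.

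When $a=\beta$, we have $h_1-h_0=\frac12\beta\bar\beta\,\theta^T\nabla^2f\,\theta+o(|\theta|^2)$. Integration by parts gives the expansion of $Q$. Strict concavity and aperiodicity give $Q>0$ away from $0$.

(ii) Insert the points of $S'+u$ in the order of independent uniform marks. Let $Z_t(u)$ be the configuration after those with marks below $t$ have been inserted. The Mecke formula gives
$$e(u)=k\int_0^1\!\!\int f(x)\,E\Delta_\rho\big(\ell x+u+\xi,\ Z_t(u)\cup\{\ell x\}\big)\,dx\,dt.\tag{8}$$
Lemma 1 gives $|e|\le Ck$ and the continuity of $w$. It also shows that the levels $r>r_0$ contribute uniformly little when $r_0$ is large.

On a ball of fixed radius $b$ about the inserted point, $Z_t(u)$ is within total variation distance $o(1)$ of $\mathcal P_{f(x)}$, because $\theta_n\to0$ and $k/n\to0$. By Lemma 2(ii) and dominated convergence, restricting the levels $r\le r_0$ to this ball causes an error that vanishes as $b\to\infty$. This is uniform in the position of the extra point $\ell x$, and it holds for both (8) and $w$. The approximation of $e$ follows. The same restriction, together with Lemma 3, shows that $w\to w_\infty$.

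(iii) Now $\ell x$ lies outside the ball of radius $R$ about the inserted point. On this ball the total variation error is $O(R^d(n^{-1/5}+R/\ell+k/n))$. Apply Lemmas 2(i) and 3 to (8). □

## Appendix C

This appendix compares the fluctuations with a Gaussian field. Throughout it, $k\le n^{0.55}$ and $U=\{|u|\le2\ell n^{-1/5}\}$.

### C.1 The Limiting Covariance

Let $X_\lambda,Y_\lambda$ be independent homogeneous Poisson processes on $\mathbb R^d$, with intensities $\beta\lambda$ and $\bar\beta\lambda$. Abbreviate $\Delta(0,Z)$ to $\Delta Z$. Define $\Sigma(u)=\int\Sigma_{f(x)}(u)\,dx$, where
$$\Sigma_\lambda(u)=\lambda\int_0^1E\Big[\Delta(X_\lambda\cup Y_\lambda)\Big\{\beta\,\Delta\big(X_\lambda^t\cup(Y_\lambda^t+u)\big)+\bar\beta\,\Delta\big((X_\lambda^t-u)\cup Y_\lambda^t\big)\Big\}\Big]dt .$$
Lemma 1 gives $|\Sigma(0)-\Sigma(u)|\le C|u|$.

For $|u|>2R$, replace each cost by $\Delta^{\rm loc}$, with negligible error. The shifted process is then read in a ball disjoint from $B(0,R)$, so it can be replaced by an independent copy. The two unions become a $\beta t$-resampling and a $\bar\beta t$-resampling of $X_\lambda\cup Y_\lambda$. By scaling, $\Sigma(u)-\Sigma_\infty$ is negligible uniformly for $|u|>2R$, where
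$$\Sigma_\infty=\int f^{2\alpha-1}\cdot\int_0^1\big[\beta\varphi(\beta t)+\bar\beta\varphi(\bar\beta t)\big]dt .$$
In particular $\Sigma(u)\to\Sigma_\infty$ at infinity, and $\Sigma(0)-\Sigma_\infty=\sigma^2$.

Mehler's formula [17] gives $\varphi(t)=\sum_{j\ge0}a_jt^j$, with $a_j\ge0$ and $\sum_{j\ge1}a_j=\operatorname{Var}\Delta\mathcal P_1$. This variance is positive, because $\Delta\mathcal P_1$ has positive mean and is at most $\operatorname{dist}(0,\mathcal P_1)^\gamma$. Therefore
$$\sigma^2=\int f^{2\alpha-1}\cdot\sum_{j\ge1}a_j\frac{1-\beta^{j+1}-\bar\beta^{j+1}}{j+1}>0 .$$

### C.2 Comparison of Minima

**Lemma 6** *(i) The function $\Sigma-\Sigma_\infty$ is positive definite.*

*(ii) Let $I\subset U$ have at most $n^C$ points. Let $(G_u)_{u\in I}$ be a centered Gaussian vector whose covariance $\Sigma'_{uv}$ differs from $\Sigma(u-v)$ by a uniformly negligible amount. Put $\epsilon=1/\log n$. For every nonempty $A\subset I$,*
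$$P\Big(\min_A\Lambda\le\min_I\Lambda+\epsilon\sqrt n\Big)\le P\Big(\min_A\big(G+\tfrac m{\sqrt n}\big)\le\min_I\big(G+\tfrac m{\sqrt n}\big)+4\epsilon\Big)+o(1).$$

*Proof.* Put $F_u=\bar\Lambda(u)/\sqrt n$ and
$$T_{uv}=\int D_zF_v\int_0^1E^tD_zF_u\,dt\,\mu(dz).$$
We first show that
$$E\max_{u,v\in I}|T_{uv}-\Sigma(u-v)|\ \text{ is negligible.}\tag{9}$$

Shared points $z$ contribute at most $Ck\rho^{2\gamma}/n$ to $T_{uv}$. For the other points, replace both insertion costs by $\Delta^{\rm loc}$, and call the result $T^{\rm loc}_{uv}$. The error of this replacement is at most
$$\mathcal R_{uv}=\frac{C\rho^\gamma}{n}\int\Big(\Gamma_{z,v}+\int_0^1E^t\Gamma_{z,u}\,dt\Big)\mu(dz).$$
Here the integral is over the unshared types, and $\Gamma_{z,u}$ is $\Gamma$ evaluated in $Z(u)$ at the position where $z$ is inserted.

Each integrand in $T^{\rm loc}_{uv}$ and $\mathcal R_{uv}$ depends on $\eta$ only in a bounded number of balls of radius $2R$, centered at fixed translates of $z$. Adding a point to $\eta$ therefore changes either quantity by at most $CR^d\rho^{2\gamma}/n$. By Lemma 4 with $p$ large, their deviations from their means have expected maximum $O(n^{-1/4})$ over $I\times I$.

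On these balls, the pair $(\eta,\eta^t)$ is within total variation distance $O(R^d(n^{-1/5}+R/\ell+k/n))$ of the homogeneous pair with $\lambda=f(z/\ell)$ and no shared points. By Lemma 2(i) and stationarity, $E\mathcal R_{uv}$ and $ET^{\rm loc}_{uv}-\Sigma(u-v)$ are negligible. The two terms in $\Sigma_\lambda$ come from points of type $X$ and type $Y$. This proves (9).

By (7), $ET_{uv}=\operatorname{Cov}(F_u,F_v)$. So $\Sigma$ is a limit of covariances and is positive definite. Its spectral measure has an atom of mass $\Sigma_\infty$ at the origin. Removing that atom proves (i).

For (ii), let $\Psi:\mathbb R^I\to\mathbb R$ be smooth and bounded. Let $M_j$ be the supremum of the sum of the absolute values of its $j$-th order partial derivatives. Take $G$ independent of $\eta$, and differentiate $E\Psi(\sqrt sF+\sqrt{1-s}\,G)$ in $s$. Use Gaussian integration by parts for $G$, and use (7) followed by Taylor's formula for $F$. Since $|D_zF_u|\le b:=2J\rho^\gamma/\sqrt n$, we obtain
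$$|E\Psi(F)-E\Psi(G)|\le M_2\,E\max_{u,v}|T_{uv}-\Sigma'_{uv}|+CM_3nb^3.\tag{10}$$

For $B=A$ and $B=I$, define the soft minimum
$$\mathrm{sm}_B(y)=-\vartheta^{-1}\log\sum_{u\in B}e^{-\vartheta(y_u+m(u)/\sqrt n)},\qquad\vartheta=\epsilon^{-1}\log(2|I|).$$
It lies within $\epsilon$ below the true minimum. The absolute values of its derivatives of order $j\le3$ sum to at most $C\vartheta^{j-1}$.

Take $\Psi=\psi((\mathrm{sm}_A-\mathrm{sm}_I)/\epsilon)$, where $\psi$ is smooth, takes values in $[0,1]$, equals one on $(-\infty,2]$ and vanishes on $[3,\infty)$. Then $M_2$ and $M_3$ are bounded by powers of $\log n$, so the right side of (10) tends to zero. The left probability in (ii) is at most $E\Psi(F)$, and $E\Psi(G)$ is at most the right one. □

## Appendix D

We now prove Proposition 1.

### D.1 Localization

We have $|\Lambda(u)-\Lambda(v)|\le\gamma\rho^{\gamma-1}|Z(0)|\,|u-v|$, where points are counted with multiplicity. Apply Lemma 4, with $p$ large, on a grid of mesh $n^{-2}$. This gives $\sup|\bar\Lambda|\le n^{0.51}$ whp. Comparing $\Lambda(\hat u)$ with $\Lambda(0)$ and using Lemma 5, we get whp
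$$n|\hat\theta|^2\le C(k+n^{0.51}).$$

Suppose first that $k>n^{0.55}$ and $\delta>0$. Then the fluctuations are $o(k)$. The term $m^\circ(u)-m^\circ(0)$ is nonnegative, and it is $O(n^{1-2/d})=o(k)$ on bounded sets. By Lemma 5(ii), $w(\hat u)\to\min w$ in probability. This proves (b) in this range.

Passing to subsequences, we assume from now on that $k\le n^{0.55}$. Then $|\hat\theta|\le n^{-1/5}$ whp.

### D.2 Reduction to Independent Blocks

Tile $\mathbb R^d$ with cubes of side $R^2$. The *core* of a cube consists of its points at distance at least $2R$ from its boundary. Averaging over translations of the tiling shows that it can be fixed so that two conditions hold:

- The ball $B(0,2R)$ lies in the core of one cube, called the central cube.
- The probability that $\hat u$ lies in no core is $O(1/R)$.

Keep the cubes that meet $\{|\theta|\le n^{-1/5}\}$. In their cores place translates $I_j$ of one grid of mesh $n^{-2}$, and let $I=\bigcup_jI_j$. Whp the nearest point $\tilde u\in I$ to $\hat u$ satisfies
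$$|\tilde u-\hat u|\le Cn^{-2},\qquad\Lambda(\tilde u)\le\min_I\Lambda+\epsilon\sqrt n.$$
So Lemma 6 bounds $P(\tilde u\in A)$ for any $A\subset I$.

Distinct cores are more than $2R$ apart. We may therefore take $G_u=\zeta-\sigma V_u$ in that lemma, as follows. The variable $\zeta$ is Gaussian with variance $\Sigma_\infty$. The field $V$ is independent of $\zeta$, independent across cubes, and has covariance $(\Sigma(u-v)-\Sigma_\infty)/\sigma^2$ within each cube.

The variable $\zeta$ does not affect the comparison of minima. Minimizing $G+m/\sqrt n$ amounts to maximizing the score
$$s(u)=s^\circ(u)+\frac{kw_\infty-e(u)}{\sigma\sqrt n},\qquad s^\circ(u)=V_u-\frac{m^\circ(u)-m^\circ(0)}{\sigma\sqrt n}.\tag{11}$$

### D.3 The Best Accidental Dip

Put
$$t_n=\sqrt{\tfrac{4-d}2\log n},\qquad b_n=\ell\Big(\frac\sigma{t_n\sqrt n}\Big)^{1/2},\qquad q_n=(b_n/R^2)^d .$$
In the variable $y=u/b_n$ there are $q_n$ cubes per unit volume, and $2\log q_n\sim t_n^2$. By Lemma 5(i), uniformly on $I$,
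$$s^\circ(u)=V_u-(1+o(1))\frac{y^THy}{2t_n}.\tag{12}$$

The maxima $\max_{I_j}V$ are independent copies of one continuous random variable $M$. We have $EV_u^2=1$ and $E(V_u-V_v)^2\le C|u-v|$. Dudley's bound [18] gives $EM=O(\sqrt{\log R})=o(t_n)$. By Gaussian concentration, the median $x_0$ of $M$ is $o(t_n)$, and $M=o_P(t_n)$.

Let $\Phi$ be the standard normal distribution function, and let $h(x)=\Phi^{-1}(P(M\le x))$. We use three properties.

- $h(x)\le x$, since $M$ dominates a standard Gaussian variable.
- $h(x+a)\ge h(x)+a$ for $a\ge0$, by Gaussian isoperimetry [18].
- $h$ is concave. This is Ehrhard's inequality [19], which states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets.

Choose $x_n$ with $q_nP(M>x_n)=1$. Then $h(x_n)\sim t_n$. Also $h(x_n)\le x_n\le h(x_n)+x_0$, so $x_n\sim t_n$. By concavity, the slopes of $h$ within a bounded distance of $x_n$ lie between $1$ and $\sup x/(x-x_0)=1+o(1)$. The Gaussian tail asymptotics now give
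$$q_nP(M>x_n+a/t_n)\to e^{-a}\tag{13}$$
locally uniformly in $a$. For large $n$, the second property also bounds the left side by $e^{-a/2}$ for all $a\ge0$.

Let $B$ be a box or the complement of a box. Let $A$ be the union of the grids in the cubes that meet $b_nB$. Combine (12), (13) and independence, using the last bound to dominate the Riemann sums. This gives
$$P\Big(\max_As^\circ\le x_n+a/t_n\Big)\to\exp\Big(-e^{-a}\int_Be^{-y^THy/2}\,dy\Big).\tag{14}$$
The same holds for $I\setminus A$ with $B$ replaced by its complement, and the two maxima are independent. Deleting the central cube changes neither limit. In particular, $\max_Is^\circ=(1+o_P(1))t_n$.

### D.4 Below the Threshold

In case (a), $k=O(\sqrt{n\log n})$. By Lemma 5(iii), $s-s^\circ$ is negligible outside the central cube. Inside it, Lemma 5(ii) gives
$$\max s\le o_P(t_n)+\frac{k(\delta+o(1))}{\sigma\sqrt n}.$$
By (4), this is at most $(1-c)t_n$ whp for some $c>0$. So the central cube does not compete with the others.

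The tolerance $4\epsilon$ in Lemma 6 is $o(1/t_n)$. Comparing the two independent Gumbel limits in (14) gives
$$\limsup P(\hat u/b_n\in B)\le\frac{\int_Be^{-y^THy/2}\,dy}{\int_{\mathbb R^d}e^{-y^THy/2}\,dy}.$$
This holds for boxes and for their complements, so $\hat u/b_n\Rightarrow\mathcal N(0,H^{-1})$. Substituting the value of $b_n$ proves (a).

### D.5 Above the Threshold

In case (b), $\delta>0$, so $w$ attains its minimum on a nonempty compact set. Put $v_n=k/(\sigma\sqrt n)$. The hypothesis says that $\liminf\delta v_n/t_n>1$.

Fix $a>0$ and let $A=\{u\in I:w(u)>\min w+a\}$. Lemma 5(ii), (11) and Section D.3 give three estimates:

- At the grid point nearest to a fixed minimizer of $w$, the score is $(\delta+o_P(1))v_n$.
- On the part of $A$ in the central cube, it is at most $(\delta-a+o_P(1))v_n$.
- On all other cubes, it is at most $t_n+o_P(v_n)$.

Lemma 6 gives $P(\tilde u\in A)\to0$. Since $w$ is continuous and $w_\infty>\min w$, this proves (b). □

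## Appendix E

It remains to prove Propositions 2 and 3. Here $\xi=0$, so $w(0)=0$ and $e(0)=0$.

### E.1 The Bottom of the Well

Let $a=|u|>0$. For $r<a$, adding the origin can only merge the components seen from $u$. Hence $N_r(u,Z\cup\{0\})\le N_r(u,Z)$.

For $r\ge a$ we have $N_r(u,Z\cup\{0\})=1+n_r$. Here $n_r$ counts the components of $G_r(Z)$ that come within distance $r$ of $u$ but not of $0$.

**The case $\gamma>1$.** Let $z$ be the nearest point of $\mathcal P_\lambda$ to the origin. Then $n_r\ge1$ for $\max(a,|z-u|)\le r<|z|$. Therefore, for small $a$,
$$E\Delta(u,\mathcal P_\lambda\cup\{0\})\le a^\gamma-E\big(|z|^\gamma-\max(a,|z-u|)^\gamma\big)_+\le a^\gamma-ca.$$
This is uniform for $\lambda$ in the range of $f$. So $\min w<0=w(0)$, and the compact set $\operatorname{argmin}w$ excludes the origin. Proposition 1(b) gives Proposition 2(b).

**The case $\gamma=1$.** For each component counted by $n_r$, take the first $t\in(0,1]$ at which its distance from $tu$ equals $r$. A point $z$ realizing this distance belongs to $\mathcal E(tu,Z)$ and satisfies $(z-tu)\cdot u\ge0$. For each $z$, change variables from $r=|z-tu|$ to $t$. This gives
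$$\int_a^\infty n_r\,dr\le\int_0^1\sum_{\substack{z\in\mathcal E(tu,Z)\\|z-tu|\ge a}}\frac{((z-tu)\cdot u)_+}{|z-tu|}\,dt.\tag{15}$$

Let $c_d$ be the mean positive part of one coordinate of a uniform unit vector. Thus $c_2=1/\pi$ and $c_3=1/4$. For $Z=\mathcal P_1$, stationarity, isotropy and (6) show that the right side of (15) has mean $2c_da\nu(a)$. Since $\nu$ is nonincreasing, the right side of (5) is at least $a\nu(a)$. Consequently
$$E\Delta(u,\mathcal P_1\cup\{0\})\ge(1-2c_d)\,a\,\nu(a)>0 .$$
By scaling, $w(u)>0$ for every $u\ne0$. Hence $\delta=w_\infty$, and Proposition 1(b) gives $\hat u\to0$ in probability.

### E.2 Exact Recovery

Let $\gamma=1$. It suffices to find a fixed $a_0>0$ such that whp $\Lambda(u)>\Lambda(0)$ for all $0<|u|\le a_0$.

**The mean.** Apply the preceding decomposition to the integrand of (8), with $a=|u|\le a_0$. The levels $r<a$ contribute at least $a(1-Ca^d)$ in expectation, since $Z_t(u)$ meets a given ball of radius $a$ with probability $O(a^d)$.

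For the other levels use (15), restricted to $r\le\rho$, and fix a large $b$. The members of $\mathcal E(y,Z)$ in $B(y,b)$ belong to $\mathcal E(y,Z\cap B(y,b))$. Other members exist only if $\tau(y,Z)>b$. On $B(y,b)$ the configuration converges in total variation to a homogeneous Poisson process. For that process, the local set $\mathcal E$ eventually equals the infinite-volume one as $b\to\infty$.

By (6) with $\nu(0)=1$, the mean loss from these levels is therefore at most $(2c_d+o(1))a$, uniformly. Since $2c_d<1$ and $m^\circ(u)\ge m^\circ(0)$, we obtain for small $a_0$ and large $n$
$$m(u)-m(0)\ge ck|u|,\qquad|u|\le a_0 .$$

**The fluctuations.** Lemma 1(ii), applied twice for a shared point, gives $|D_z(\Lambda(u)-\Lambda(v))|\le C|u-v|$. By Lemma 4,
$$\|\bar\Lambda(u)-\bar\Lambda(v)\|_4\le C\sqrt n\,|u-v|.$$
Since $4>d$, Kolmogorov's chaining bound yields
$$\Big\|\sup_{|u|\le a}|\bar\Lambda(u)-\bar\Lambda(0)|\Big\|_4\le C\sqrt n\,a .$$
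Apply Markov's inequality at the $O(\log n)$ dyadic scales between $n^{-10}$ and $a_0$. Outside an event of probability $O(n^2k^{-4}\log n)=o(1)$,
$$\Lambda(u)-\Lambda(0)\ge ck|u|/2\qquad\text{for }n^{-10}\le|u|\le a_0.\tag{16}$$

**Smaller shifts.** Whp $X\cup Y\cup S$ has at most $2n$ points, and they are more than $1/n$ apart. Fix a unit vector $\omega$ and let $0\le t\le t_0=n^{-10}$. An edge between a shared point and its own copy in $Z(t\omega)$ has length $t$. Every other edge length is a minimum of functions of $t$ whose second derivatives are at most $2n$.

It follows that $\Lambda(t\omega)-Cn^2t^2$ is concave in $t$. With (16), this gives for $0<t\le t_0$
$$\frac{\Lambda(t\omega)-\Lambda(0)}t\ge\frac{\Lambda(t_0\omega)-\Lambda(0)}{t_0}-Cn^2t_0>0 .$$
This completes the proof of Proposition 2. □

### E.3 The Averaged Criterion

Put $W_n(\theta)=(\Lambda(\ell\theta)-m(0))/n$. Whp $\tilde\theta$ minimizes $\chi*W_n$. By Lemma 5, $EW_n\to Q$ uniformly. Since $\beta=1/2$, exchanging $X$ and $Y$ and translating shows that $EW_n$ is even.

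By (7) and Lemma 1(i), $\operatorname{Var}\Lambda(u)\le Cn$. Hence $\|W_n-EW_n\|_{L^1(\mathbb T)}=O_P(n^{-1/2})$. Placing the derivatives on $\chi$, we get
$$\|\chi*W_n-\chi*EW_n\|_{C^2}=O_P(n^{-1/2}),\qquad\chi*EW_n\to\chi*Q\ \text{ in }C^2 .$$

If the support of $\chi$ is small enough, then $\chi*Q$ is uniformly convex on a fixed ball about $0$, and its minimum outside that ball exceeds its value at $0$. Whp the same holds for $\chi*W_n$, and then
$$|\tilde\theta|\le C|\nabla(\chi*W_n)(0)|.$$
By evenness $\nabla(\chi*EW_n)(0)=0$, so the right side is $O_P(n^{-1/2})$. This proves Proposition 3. □

## References

[1] A. O. Hero, B. Ma, and O. Michel, "Alpha-divergence for image indexing and retrieval," preprint, July 2001.

[2] B. Ma, A. Hero, J. Gorman, and O. Michel, "Image registration with minimum spanning tree algorithm," in *IEEE Int. Conf. on Image Processing*, 2000.

[3] H. Kesten and S. Lee, "The central limit theorem for weighted minimal spanning trees on random points," *Ann. Appl. Probab.*, vol. 6, 1996.

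[4] S. Chatterjee and S. Sen, "Minimal spanning trees and Stein's method," *Ann. Appl. Probab.*, vol. 27, 2017.

[5] R. Lachièze-Rey, G. Peccati, and X. Yang, "Quantitative two-scale stabilization on the Poisson space," *Ann. Appl. Probab.*, vol. 32, 2022.

[6] M. R. Sabuncu and P. Ramadge, "Using spanning graphs for efficient image registration," *IEEE Trans. Image Processing*, vol. 17, 2008.

[7] B. B. Bhattacharya, "Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs," *Ann. Statist.*, vol. 48, 2020.

[8] J. Kim and D. Pollard, "Cube root asymptotics," *Ann. Statist.*, vol. 18, 1990.

[9] M. Aizenman, H. Kesten, and C. M. Newman, "Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation," *Comm. Math. Phys.*, vol. 111, 1987.

[10] G. Peccati and C. Zheng, "Multi-dimensional Gaussian fluctuations on the Poisson space," *Electron. J. Probab.*, vol. 15, 2010.

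[11] V. Chernozhukov, D. Chetverikov, and K. Kato, "Central limit theorems and bootstrap in high dimensions," *Ann. Probab.*, vol. 45, 2017.

[12] B. S. Tsirelson, "The density of the distribution of the maximum of a Gaussian process," *Theory Probab. Appl.*, vol. 20, 1975.

[13] F. Avram and D. Bertsimas, "The minimum spanning tree constant in geometrical probability and under the independent model: a unified approach," *Ann. Appl. Probab.*, vol. 2, 1992.

[14] E. Vural and P. Frossard, "Analysis of descent-based image registration," *SIAM J. Imaging Sci.*, vol. 6, 2013.

[15] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[16] R. Meester and R. Roy, "Uniqueness of unbounded occupied and vacant components in Boolean models," *Ann. Appl. Probab.*, vol. 4, 1994.

[17] G. Last, G. Peccati, and M. Schulte, "Normal approximation on Poisson spaces: Mehler's formula, second order Poincaré inequalities and stabilization," *Probab. Theory Related Fields*, vol. 165, 2016.

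[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[19] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, 1983.
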